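# Cost-Preserving Single Path Routing in Hub Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a directed or undirected network in which traffic can pass only through $h$ hub nodes, and each edge has a nonnegative cost per unit of flow. How much capacity must be added when a split multicommodity flow is replaced by one of no greater cost that sends every demand on a single path? We show that $O(h^{1/4}\log^{5/4}h)$ times the largest demand suffices on each edge, whatever the number of sites and demands. We also show that $\Omega(h^{1/4}/\log h)$ can be necessary, even with unit demands in a planar network. As all nodes may be hubs, this determines the exponent for general networks. For unequal demands the upper bound uses a recent single source rounding theorem. If cost is ignored, an addition of $\Omega(h^{1/22})$ can still be necessary. The results are applied to the cut-and-fix heuristic for private line networks.

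## 1 Introduction

This paper concerns the difference between split and single path routing. We are given a multicommodity flow in which each demand may be spread over many paths. The task is to give each demand one path, without increasing the total cost and while increasing the load of each edge as little as possible.

The question arises in the private line design problem of Brockmüller, Günlük and Wolsey [8]. There a corporation leases capacity between its sites, each demand follows one path, and only designated hubs can relay traffic. Their cut-and-fix heuristic solves a linear relaxation and confines each capacity variable to a window around its fractional value, leaving the routing free. They also suggest that the success of their cutting planes may be due in part to the small number of hubs. This leads us to ask how wide the window must be, and whether the number $h$ of hubs alone controls it.

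We show that, for linear costs common to all demands, the extra capacity needed in the worst case is $h^{1/4}d_{\max}$ up to logarithmic factors, where $d_{\max}$ is the largest demand. Taking every node to be a hub gives the same answer for arbitrary networks on $h$ nodes.

Additive bounds have mostly been studied in special cases. For a single source, Dinitz, Garg and Goemans [11] show that $d_{\max}$ suffices when cost is ignored. Goemans, and Morell and Skutella [17], asked for versions with costs and with lower bounds. A recent preprint [21] obtains both with a logarithmic loss, and we use this result. With many sources, $O(d_{\max})$ suffices in rings [19, 20], in outerplanar graphs when cost is ignored [2], and in series-parallel digraphs [16].

For general networks, the error of randomized rounding [18] grows with the loads. The best bounds that we know of that do not depend on the loads are $O(h)\,d_{\max}$, from Karp et al. [13], and $O(\sqrt{h\log |E|})\,d_{\max}$, from the theorem of Banaszczyk [3]. These methods give each demand one of the paths that it already uses. Any such method can lose $\Omega(\sqrt h)\,d_{\max}$, so new paths have to be constructed.

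The closest work is that of Bodwin et al. [6], who show that *unique* shortest paths in an undirected graph on $n$ nodes have worst-case hereditary discrepancy $n^{1/4}$, up to logarithmic factors. Our lower bound with costs adapts their approach and the graphs of [7]. The idea of meeting all long paths with a few nodes and working in their shortest path trees appears in Deng et al. [10]. However, a cheapest flow can split only when shortest paths are *not* unique, and then there is no single tree to work in. We replace the tree by a random arborescence that reproduces the given flow on average. This lets us choose an intermediate node for each demand before choosing its path.

Section 2 states the model and the results. Section 3 treats flows leaving one node, and Section 4 combines such flows to prove the upper bound. Section 5 gives the lower bounds. Section 6 discusses computation and the cut-and-fix heuristic.

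## 2 A Formulation

Let $(V,E)$ be a directed or undirected network without parallel edges, and let $H\subseteq V$ be a set of $h\ge2$ hubs. An edge with both ends in $H$ is a *backbone edge*. All other edges are *access edges*. Demand $q\in Q$ has size $d_q>0$, a source, and a different sink. Logarithms are to base 2.

A *route* for $q$ is a simple path from its source to its sink whose intermediate nodes are hubs. The hubs of a route form a subpath, possibly empty, called its *core*. A route has at most two access edges.

A *routing* $\lambda$ gives the routes $P$ of each demand $q$ nonnegative weights $\lambda_{qP}$ with sum 1. Routes of different demands are counted as different. The *load* of $\lambda$ is
$$x=\sum_{q}\sum_P d_q\lambda_{qP}\,\chi^P\in\mathbb R^E,$$
where $\chi^P$ is the incidence vector of $P$. If all weights are 0 or 1, then $x$ is a *single path load*.

A load $x$ is *minimal* if no other load $x'$ satisfies $x'\le x$. We call a load *regular* if it is minimal, or if the network is directed and acyclic.

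### 2.1 The Results

**Theorem 1** *There is a constant $C$ such that every regular load $x$ is a convex combination of single path loads $X$ satisfying*
$$|X_e-x_e|\le\begin{cases}\Delta\, d_{\max}&\text{on backbone edges,}\\ C\sqrt{\log h}\;d_{\max}&\text{on access edges,}\end{cases}$$
*where $\Delta=Ch^{1/4}\log^{5/4}h$. One may instead take $\Delta=C\sqrt t\,\log^2h$ if the backbone has treewidth $t\ge1$, or $\Delta=C\sqrt s\,\log^{3/2}h$ if some set of $s\ge1$ hubs contains an end of every demand.*

**Corollary.** *For every load $x$ and every $c\in\mathbb R^E_+$ there is a single path load $X$ with $c^TX\le c^Tx$ and $X_e\le x_e+Ch^{1/4}\log^{5/4}h\cdot d_{\max}$ for all $e$.*

**Proof.** Apply Theorem 1 to a minimal load $x'\le x$, and take the cheapest member of the convex combination. ∎

**Theorem 2** *For every sufficiently large $h$ there is a planar undirected network with at most $h$ nodes, all of them hubs, with unit demands, positive costs $c$ and a minimal load $x$, such that every single path load $X$ with $c^TX\le c^Tx$ satisfies*
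$$\max_e\,(X_e-x_e)=\Omega(h^{1/4}/\log h).$$
*The instance has treewidth $O(\sqrt h)$ and $O(\sqrt h)$ sources. The same bound holds for an acyclic orientation of it.*

Thus none of the exponents of $h$, $t$ and $s$ in Theorem 1 can be lowered. Polynomial growth remains when the cost requirement is dropped.

**Theorem 3** *For every sufficiently large $h$ there is an undirected network with at most $h$ nodes, all of them hubs, with unit demands and a load $x$, such that every single path load $X$ satisfies $\max_e(X_e-x_e)=\Omega(h^{1/22})$.*

**Example.** Join two nodes by two internally disjoint chains, each consisting of $n$ four-cycles in series. Let all $6n$ nodes be hubs, and let $M$ be a Hadamard matrix of order $n$. Split each of $n$ unit demands equally between the chains. In both chains, demand $q$ takes the upper side of cycle $i$ if $M_{iq}=1$, and the lower side otherwise.

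Suppose that each demand keeps one of its two routes, according to a sign vector $\sigma$. In the first chain, the load changes on the two sides of cycle $i$ differ by $(M\sigma)_i/2$. In the second chain the changes have the opposite signs. As $\|M\sigma\|_2=n$, some load increases by at least $\sqrt n/4$. So Theorem 1 cannot be proved by selecting among the given routes.

### 2.2 Faces

The loads form a polytope. Let $F(x)$ be its smallest face containing $x$. We use two simple facts.

**(F1)** If $\lambda$ has load $x$, then every routing $\lambda'$ supported within the support of $\lambda$ has its load in $F(x)$. Indeed, $\lambda+\epsilon(\lambda-\lambda')$ is a routing for small $\epsilon>0$.

**(F2)** If $x$ is regular, then so is every $y\in F(x)$. Indeed, $x$ is a convex combination of loads in which $y$ has positive weight, so a load below $y$ would give a load below $x$.

The next proposition and its proof are due to Swamy, Traub, Vargas Koch and Zenklusen [20]. Absolute values of vectors are taken componentwise.

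**Proposition 1** *Let $K$ be a polytope, $S\subseteq K$ a finite set, and $\beta$ a nonnegative vector. Suppose that for every $y\in K$, the smallest face of $K$ containing $y$ contains some $Y\in S$ with $|Y-y|\le\beta$. Then every $x\in K$ is a convex combination of points $Y\in S$ with $|Y-x|\le2\beta$.*

**Proof.** By separation, it suffices to find, for each vector $c$, such a point with $c^TY\le c^Tx$. Let $y$ minimize $c^Ty$ over $\{y\in K:|y-x|\le\beta\}$, and take $Y$ as in the hypothesis. Then $|Y-x|\le2\beta$. For small $\epsilon>0$, the point
$$y'=y+\epsilon(x-Y)=(1-\epsilon)\Big(y+\frac{\epsilon}{1-\epsilon}(y-Y)\Big)+\epsilon x$$
lies in $K$. Also $y'-x=(1-\epsilon)(y-x)+\epsilon(y-Y)$, so $|y'-x|\le\beta$. Hence $c^Ty'\ge c^Ty$, which gives $c^TY\le c^Tx$. ∎

### 2.3 Choosing Vectors

Banaszczyk [3] proved that vectors of Euclidean norm at most 1 have a signed sum in $5K$ whenever $K$ is a convex body of Gaussian measure at least $1/2$. With the Gaussian tail bound, this gives the following statement.

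**Theorem A** *Given vectors $\mathbf v_j$ of norm at most 1 and vectors $\mathbf r_1,\dots,\mathbf r_M$, there are signs $\sigma_j$ with $|\langle\mathbf r_i,\sum_j\sigma_j\mathbf v_j\rangle|\le5\sqrt{2\ln(4M)}\,\|\mathbf r_i\|$ for all $i$.*

We extend it to choices by the binary rounding argument of [15].

**Proposition 2** *For each $q$, let finitely many vectors $\mathbf v_{qP}$ of norm at most 1 have positive weights $\lambda_{qP}$ with sum 1. Given $\mathbf r_1,\dots,\mathbf r_M$, one can choose an index $P(q)$ for each $q$ so that for all $i$,*
$$\Big|\Big\langle\mathbf r_i,\ \sum_q\mathbf v_{qP(q)}-\sum_{q,P}\lambda_{qP}\mathbf v_{qP}\Big\rangle\Big|\le10\sqrt{2\ln(4M)}\,\|\mathbf r_i\|.$$

**Proof.** There are finitely many choices, so by continuity we may assume that all weights are multiples of $2^{-j}$ for some $j\ge1$. For each $q$, an even number of the weights are odd multiples. Pair these up, and apply Theorem A to the half-differences of the paired vectors.

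Move weight $2^{-j}$ within each pair in the direction given by its sign. All weights become nonnegative multiples of $2^{1-j}$. The inner product of the weighted sum with $\mathbf r_i$ changes by at most $2^{1-j}\cdot5\sqrt{2\ln(4M)}\,\|\mathbf r_i\|$. Repeat until the weights are integral, and sum the errors. ∎

## 3 The Single Root Submodel

In this section and the next, we scale the demands so that $d_{\max}=1$. We first quote the single source result.

**Theorem B** ([21], Section 4) *There is a constant $C_0$ with the following property. Let $g$ be a flow in an acyclic digraph that sends $n$ demands, each of size at most 1, from a common source. Then there is a flow $G$ sending each of these demands on one path, with $|G_a-g_a|\le C_0\log(2n)$ on every arc $a$.*

For equal demands this follows from the integrality of network flows, so [21] is needed only for unequal demands.

If the arcs with $g_a=0$ are deleted first, then $G$ lies on the smallest face of the flow polytope containing $g$. By Proposition 1 there is therefore a random single path flow $G$ with
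$$\mathbb E\,G=g,\qquad |G_a-g_a|\le2C_0\log(2n)\ \text{ for all } a\text{ and all outcomes.}\tag{1}$$

We also need to control the change in a flow when the amounts it delivers are changed.

**Proposition 3** *Let $g$ be an acyclic flow on at most $h$ nodes that delivers $\mu_v\ge0$ from a root $\rho$ to each node $v$. Let $D$ be the digraph formed by $\rho$ and the arcs with positive flow. For each node $v$ of $D$ there is a probability distribution that is positive on every $\rho$–$v$ path of $D$, such that the expected incidence vectors $\phi^v$ satisfy:*

*(i) $\sum_v\mu_v\phi^v=g$;*

*(ii) $\phi^v_a=\langle\mathbf u_v,\mathbf r_a\rangle$ for some vectors with $\|\mathbf u_v\|\le1$ and $\|\mathbf r_a\|^2\le2\nu^2$, where $\nu=1+\lceil\log h\rceil$.*

**Proof.** Every node $v\ne\rho$ of $D$ has positive inflow. Let each such node independently select one entering arc, taking $a$ with probability $p_a=g_a/g(\delta^-(v))$. As $D$ is acyclic, the selected arcs form an arborescence $T$ rooted at $\rho$. We use the distribution of the $\rho$–$v$ path in $T$. Every $\rho$–$v$ path of $D$ has positive probability.

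Let $g'=\sum_v\mu_v\phi^v$. When a path of $T$ is traced backwards, the event that it reaches $v$ is independent of the selection made at $v$. So for an arc $a$ entering $v$,
$$g'_a=p_a\big(\mu_v+g'(\delta^+(v))\big).$$
The flow $g$ satisfies the same equations. Induction in reverse topological order gives $g'=g$, proving (i).

For (ii), first fix $T$ and number its nodes in depth-first order, using numbers from $\{0,\dots,2^{\nu-1}-1\}$. The nodes whose path contains a given arc $a$ form an interval $I_a$, which is empty if $a\notin T$. Each number lies in exactly $\nu$ dyadic intervals, and $I_a$ can be partitioned into at most $2\nu$ dyadic intervals.

Use one coordinate for each dyadic interval. Let $\mathbf u^T_v$ equal $1/\sqrt\nu$ on the intervals containing the number of $v$. Let $\mathbf r^T_a$ equal $\sqrt\nu$ on the intervals in the partition of $I_a$. All other entries are zero. These vectors satisfy the norm bounds, and their inner product is 1 if $a$ is on the path to $v$ and 0 otherwise.

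Finally, let $\mathbf u_v$ and $\mathbf r_a$ be the concatenations, over all $T$, of $\sqrt{\Pr(T)}\,\mathbf u_v^T$ and $\sqrt{\Pr(T)}\,\mathbf r_a^T$. This averages both the inner products and the squared norms. ∎

## 4 Rounding a Routing

Call a route *fractional* if its weight is strictly between 0 and 1.

### 4.1 Initial Reduction

We first remove the dependence on the numbers of sites and demands, by an argument in the manner of Beck and Fiala [5].

**Proposition 4** *For every routing $\lambda$ there is a routing with at most $4h^2$ fractional routes whose support lies within that of $\lambda$, whose backbone loads are unchanged, and whose access loads change by at most 7.*

**Proof.** Suppose that there are $n>4h^2$ fractional routes, and regard their weights as variables. Require the following quantities to stay fixed:

- the total weight of each demand that has a fractional route, giving at most $n/2$ equations;
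- the load of each backbone edge, giving at most $h^2$ equations;
- the load of each access edge lying on at least 8 fractional routes, giving at most $2n/8$ equations.

There are fewer than $n$ equations, so we can move the weights until one becomes integral. Repeat this while $n>4h^2$. The load of an access edge can change only after at most 7 fractional routes through it remain. Its total change is therefore at most 7. ∎

### 4.2 Rerouting Through Roots

Fix $L\ge1$. Call a fractional route *long* if its core has more than $L$ edges, and *short* otherwise.

**Proposition 5** *Let $\lambda$ be a routing with regular load $x$ and at most $4h^2$ fractional routes. Suppose that each long route is assigned a root, which is a node of its core, and that the long routes through any backbone edge have at most $\kappa\ge1$ different roots. Then there is a single path load $X\in F(x)$ with*
$$|X_e-x_e|=\begin{cases}O\big(\sqrt{L\log h}+\sqrt\kappa\,\log^{3/2}h\big)&\text{on backbone edges,}\\ O(\sqrt{\log h})&\text{on access edges.}\end{cases}$$

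**Proof.** Demands that already have a single route keep it. At most $2h^2$ demands remain.

*Step 1: mixing the routes.* For each root $\rho$, cut the cores assigned to it at $\rho$. The parts after $\rho$, weighted by $d_q\lambda_{qP}$, add up to a flow $g^{\rho,+}$ from $\rho$. The parts before $\rho$, traversed backwards, add up to a flow $g^{\rho,-}$ from $\rho$. Each backbone edge is used by at most $2\kappa$ of these flows.

Each flow is acyclic. This is clear in an acyclic network. If $x$ is minimal and one of the flows contained a directed cycle, we could cancel flow on that cycle and decompose the rest into paths. Rejoining these to the other parts of the routes, and deleting closed subwalks, would give a load below $x$. In particular, no flow uses an undirected edge in both directions, so we may identify its arcs with edges.

Apply Proposition 3 to each flow. Consider a long route $P$ with root $\rho$ whose core runs from $v$ to $w$. Keep its access edges. Replace its core by the reverse of the random $\rho$–$v$ path for $g^{\rho,-}$, followed by an independent random $\rho$–$w$ path for $g^{\rho,+}$. Let $\psi^P$ be the expected incidence vector of this walk, counting edges with multiplicity. For a short route put $\psi^P=\chi^P$.

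By Proposition 3(i), these replacements leave the total load equal to $x$. Every walk obtained is a route. This is again clear in an acyclic network, and otherwise deleting a closed subwalk would contradict minimality. We thus have a routing $\lambda^*$ with load $x$ that gives positive weight to all these walks.

*Step 2: choosing one $\psi^P$ for each demand.* We work in the orthogonal sum of $\mathbb R^E$ and the spaces supplied by Proposition 3(ii), one for each flow.

For a fractional route $P$, define $\mathbf v_P$ as follows. It has entry 1 on each access edge of $P$. If $P$ is short, it has entry $1/\sqrt L$ on each backbone edge of $P$. If $P$ is long, with $\rho,v,w$ as above, it has component $\mathbf u_v$ in the space of $g^{\rho,-}$ and component $\mathbf u_w$ in the space of $g^{\rho,+}$. All other entries are zero.

For an access edge $e$, let $\mathbf R_e$ be the unit vector of coordinate $e$. For a backbone edge $e$, let $\mathbf R_e$ have entry $\sqrt L$ in coordinate $e$, and component $\mathbf r_e$ in the space of each flow using $e$. Then
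$$\psi^P_e=\langle\mathbf v_P,\mathbf R_e\rangle,\qquad\|\mathbf v_P\|\le2,\qquad\|\mathbf R_e\|^2\le L+4\kappa\nu^2,\tag{2}$$
and $\|\mathbf R_e\|=1$ on access edges.

The fractional routes contain at most $9h^2$ edges in all, and the other loads will not change. Apply Proposition 2 to the vectors $d_q\mathbf v_P/2$ and the vectors $\mathbf R_e$ of these edges. This selects a route $P(q)$ for each remaining demand. Sending all of demand $q$ according to $\psi^{P(q)}$ changes the load of $e$ by $O(\sqrt{\log h})\,\|\mathbf R_e\|$, which is within the stated bounds.

*Step 3: choosing the paths.* Demands that selected a short route now have one path, and all access edges are fixed. The demands that selected a route with root $\rho$ define two new flows from $\rho$. These lie within the supports of $g^{\rho,-}$ and $g^{\rho,+}$, and each carries at most $2h^2$ demands.

Round all the new flows independently, as in (1). On any backbone edge, the total error is a sum of at most $2\kappa$ independent terms. Each has mean zero and absolute value at most $\beta=2C_0\log(4h^2)$. By Hoeffding's inequality, the total error exceeds $\beta\sqrt{4\kappa\ln(4h^2)}$ in absolute value with probability at most $1/(2h^2)$. Hence some outcome has error $O(\sqrt\kappa\log^{3/2}h)$ on every backbone edge.

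For each of these demands, join its two paths at the root and attach its access edges. Every route now in use has positive weight in $\lambda^*$. By (F1), the resulting load lies in $F(x)$. ∎

### 4.3 Choosing the Roots

**Proof of Theorem 1.** Consider a routing with at most $4h^2$ fractional routes, and let $L=\lceil\sqrt h\log^{3/2}h\rceil$. In any nonempty collection of long routes, some hub lies on at least a fraction $L/h$ of them. Make it their root, remove them, and repeat. The number of roots is at most
$$\kappa=\big\lceil(h/L)\ln(4h^2)\big\rceil=O\big(\sqrt{h/\log h}\big).$$
The backbone bound in Proposition 5 is then $O(h^{1/4}\log^{5/4}h)$.

For the other two bounds take $L=1$. If $s$ hubs contain an end of every demand, use them as roots, so that $\kappa=s$.

If the backbone has treewidth $t$, delete a separator of at most $t+1$ nodes that leaves components of at most half the size, and recurse in each component. Give each long route a root in the first separator that meets its core. The roots of routes through a given edge belong to the separators of a nested sequence of components. So we may take $\kappa=(t+1)(1+\lceil\log h\rceil)$.

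Now let $y\in F(x)$. Apply Proposition 4 to a routing with load $y$. By (F1) and (F2), the new load $y'$ lies in $F(y)$ and is regular. Proposition 5 gives a single path load in $F(y')\subseteq F(y)$ whose distance from $y$ has the required order on every edge. Proposition 1, with $K=F(x)$, completes the proof. ∎

**Remark.** In a digraph on $n$ nodes with positive lengths and unique shortest paths, apply the construction of (2) to all shortest paths. Each flow is then supported on an arborescence, so $\psi^P=\chi^P$. Theorem A, with the two families of vectors exchanged, shows that the hereditary edge discrepancy of these paths is $O(n^{1/4}\log^{5/4}n)$. This is the bound asked for after Theorem 1.6 of [6].

## 5 Lower Bounds

### 5.1 A Determinant Bound

Both constructions use the following combination of the volume argument of [15] with the trace bound of Larsen [14].

**Proposition 6** *Let $A\ne0$ have at most $n$ rows and at most $n$ columns. Put $\tau_1=\operatorname{tr}(A^TA)$ and $\tau_2=\operatorname{tr}((A^TA)^2)$. There are an integer $k\ge\tau_1^2/(4\tau_2)$, a $k\times k$ submatrix $B$, and a vector $p\in[0,1]^k$ such that*
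$$\|B(\xi-p)\|_1\ge\frac{k^2}{26n}\sqrt{\frac{\tau_1}{n}}\qquad\text{for all }\xi\in\{0,1\}^k.$$

**Proof.** Let $k$ be the number of eigenvalues of $A^TA$ that are at least $\tau_1/(2n)$. Their sum is at least $\tau_1/2$, so $k\tau_2\ge\tau_1^2/4$ by the Cauchy–Schwarz inequality.

By the Cauchy–Binet formula, the squares of the $k\times k$ minors of $A$ sum to the $k$th elementary symmetric function of the eigenvalues. This is at least $(\tau_1/2n)^k$. There are at most $(3n/k)^{2k}$ minors, so some $B$ has $|\det B|\ge\theta^k$, where $\theta=\frac{k}{3n}\sqrt{\tau_1/(2n)}$.

The set $W=\{v:\|Bv\|_1\le k\theta/6\}$ has volume $(k\theta/3)^k/(k!\,|\det B|)<1$. The cubes $\xi-[0,1]^k$ have disjoint interiors. Hence the points $p\in[0,1]^k$ with $\xi-p\in W$ for some $\xi$ have total volume less than 1. Any other $p$ has the required property. ∎

Each construction starts from a layered graph and a family of *canonical paths* from its first layer to its last. The columns of $A$ are the incidence vectors of these paths on a specified set of edges.

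Take two copies of the graph, identify their first layers, and identify their last layers. For each column $q$ of $B$, create a unit demand between the ends of its path. Send $p_q$ along this path in the first copy, and $1-p_q$ along it in the second. We call this the *doubled instance*, and denote its load by $x$.

Suppose that demand $q$ takes its canonical path in the first copy if $\xi_q=1$, and in the second otherwise. Write $X^\xi$ for the load. On the rows of $B$,
$$X^\xi-x=\begin{cases}B(\xi-p)&\text{in the first copy,}\\-B(\xi-p)&\text{in the second copy.}\end{cases}\tag{3}$$

### 5.2 With Costs

**Proof of Theorem 2.** Let $L$ be the largest power of 2 with $4L^2\le h$. Let $\pi$ be the permutation of $\{0,\dots,L-1\}$ that reverses the $\log L$ binary digits.

Take nodes $(i,y)$ with $0\le i\le L$ and $0\le y<2L$. Whenever both ends exist, join $(i,y)$ to $(i+1,y)$ at cost $L^2$, and to $(i+1,y+1)$ at cost $L^2+\pi(i)$.

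For $0\le y,s<L$, the canonical path $P(y,s)$ runs from $(0,y)$ to $(L,y+s)$ and rises exactly at the steps $i$ with $\pi(i)<s$. These are digital line segments of the kind studied in [9].

In the doubled graph, a path with these ends that always moves forward must rise $s$ times, and costs less than $L^3+L^2$. Every other path has at least $L+2$ edges and costs more. So the two copies of $P(y,s)$ are the only cheapest paths.

Let $A$ have a row for each edge of one copy. We may take $n=4L^2$, and $\tau_1=L^3$. We now estimate $\tau_2=\sum_{P,P'}|P\cap P'|^2$, where intersections count edges.

Consider $P(y,s)$ and $P(y',s+j)$ with $j>0$. Their height difference increases at the steps in $I=\pi^{-1}([s,s+j))$ and is otherwise constant. Their common edges therefore lie in one run of steps outside $I$. The interval $[s,s+j)$ contains a dyadic interval of length $\ell\ge j/4$, whose inverse image under $\pi$ is a residue class modulo $L/\ell$. So the two paths share at most $4L/j$ edges.

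Paths with the same value of $s$ are disjoint, so together they share at most $L$ edges with any fixed path. It follows that
$$\tau_2\le L^2\Big(L^2+2\sum_{j=1}^{L-1}\frac{4L^2}{j}\Big)=O(L^4\log L).$$
Proposition 6 gives $k=\Omega(L^2/\log L)$. Dividing its bound by $k$, we obtain
$$\|B(\xi-p)\|_\infty=\Omega(\sqrt L/\log L)\qquad\text{for all }\xi.$$

The load $x$ of the doubled instance has minimum cost, and so is minimal. Every single path load of no greater cost is one of the $X^\xi$, and (3) gives the bound.

The doubled graph has $4L^2$ nodes and can be drawn on a cylinder, so it is planar. Its layers have $O(L)$ nodes, which bounds both the treewidth and the number of sources. The proof is unchanged if all edges are directed forward. ∎

### 5.3 Without Costs

A demand may now leave its canonical paths, and we must show that this cannot happen often. The graph combines the alternating directions of Hesse [12] with the replacement of nodes by dense subgraphs, as in Abboud and Bodwin [1].

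**Proof of Theorem 3.** Let $r$ be the largest integer with $36r^{11}\le h$, and put $L=3r$. The set of *positions* is $\Gamma=\mathbb Z_{r^2}^3\times\mathbb Z_{3r^3}$, with unit vectors $\mathbf e_0,\dots,\mathbf e_3$.

For each step $i\in\{1,\dots,L\}$, position $\gamma$ and direction $t\in\{0,\dots,r-1\}$, create an edge with its own left and right end nodes. We call it a *link* from position $\gamma$ to position
$$\gamma+t\,\mathbf e_{i\bmod3}+t^2\,\mathbf e_3.$$
For $i<L$, add a *switch edge* between the right end of a link of step $i$ and the left end of a link of step $i+1$ whenever the first ends at the position where the second starts. At each step and position, the switch edges form a complete bipartite graph.

A canonical path is specified by a starting position and directions $t_0,t_1,t_2$. It uses direction $t_{i\bmod3}$ at step $i$, with one switch edge between successive links. There are $N=r^3|\Gamma|$ canonical paths, $3N/r$ links, and fewer than $3N$ switch edges. The doubled graph has at most $36r^{11}$ nodes.

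We need two properties of the canonical paths.

*(a) A sequence of links, one per step and each starting at the position where the previous one ends, that has the same first and last link as a canonical path is the sequence of links of that path.*

To see this, consider the sum of the directions in each residue class of steps modulo 3, and the sum of the squares of all directions. These sums are smaller than the respective moduli, so they agree as integers with those of the canonical path. Among $r$ numbers with a given sum, the sum of squares is least only when they are all equal. Hence all the directions agree.

*(b) Each switch edge lies on $r$ canonical paths, and two canonical paths share at most one switch edge.*

A switch edge determines the position at its step and two of the three directions, which proves the first claim. A second switch edge in a different residue class of steps determines the third direction. One in the same class determines it through the change in the corresponding coordinate, since that change is less than $r^2$.

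Let $A$ have a row for each switch edge, and take $n=3N$. By (b),
$$\tau_1=N(L-1),\qquad\tau_2=N\big((L-1)^2+(L-1)(r-1)\big)\le2N(L-1)^2.$$
So $k\ge N/8$. In the doubled instance, Proposition 6 and (3) give, for every $\xi$,
$$\sum_{e\text{ switch edge}}(X^\xi_e-x_e)^+=\Omega(N\sqrt r).\tag{4}$$

Suppose that a single path routing has load $X$ with $X_e\le x_e+\alpha$ for all $e$, where $\alpha\ge0$. The links of each step form a cut between all sources and all sinks, and so do the switch edges of each step. Every path crosses each of these cuts an odd number of times, and canonical paths cross once. Summing the load bounds shows that there are at most $6\alpha N/r$ additional link crossings and at most $6\alpha N$ additional switch crossings.

Thus at most $3\alpha N/r$ demands use more than $L$ links. Choose $\xi_q$ arbitrarily for these demands. Together they miss at most $9\alpha N$ switch edges of the canonical paths so chosen, counted with multiplicity.

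Every other demand uses exactly one link per step, and between successive links it stays in one complete bipartite graph. By (a), it uses the links of its canonical path in one copy. Choose $\xi_q$ accordingly. Whenever such a demand misses a switch edge of that path, it makes at least two additional switch crossings at that step. There are therefore at most $3\alpha N$ such misses.

Summing over the switch edges, we obtain
$$\sum_e(X^\xi_e-x_e)^+\le\sum_e(X^\xi_e-X_e)^++\sum_e(X_e-x_e)^+\le12\alpha N+6\alpha N.$$
Comparison with (4) gives $\alpha=\Omega(\sqrt r)=\Omega(h^{1/22})$. ∎

## 6 Computation

### 6.1 Finding the Routing

**Proposition 7** *For rational data, and with a larger constant $C$, the routing in the Corollary can be found in randomized polynomial time, given a routine for the rounding in Theorem B.*

**Proof.** Minimize $\sum_ex'_e$ over loads $x'\le x$, using a linear program in flow variables. If $\omega\ge0$ is an optimal vector of multipliers for $x'\le x$, then $x'$ minimizes $(\mathbf 1+\omega)^Ty$ over all loads $y$. The minimizers form a face $K$ consisting of minimal loads. For the given $c$, the proof of Proposition 1 needs one linear program over $K$ and one rounding as in Section 4.

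Path decomposition, Proposition 4 and the greedy choice of roots take polynomial time. Three steps remain.

In Proposition 3, compute the $\phi^v$ recursively from the probabilities $p_a$, and build the vectors from $O(h^2\log h)$ sampled arborescences. With high probability, every $\phi^v_a$ is reproduced to within $1/h$. Append the vector of these errors to $\mathbf u_v$, and the unit vector of $a$ to $\mathbf r_a$. This restores equality and adds at most 1 to each squared norm.

In Proposition 2 there are at most $4h^2$ weights, so $O(\log h)$ binary digits suffice. The Gram–Schmidt walk [4] finds the signs of Theorem A, with a larger constant.

In Step 3 of Proposition 5, use the usual proof of Hoeffding's inequality, which bounds each exponential by its chord on $[-\beta,\beta]$. This gives an upper bound on the number of violated edges that is affine in each flow's error separately. Its value is at most $1/2$ when all errors are zero. Round the flows one at a time without increasing this bound. By the proof of Proposition 1, each flow requires one linear program and one call to the routine. ∎

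### 6.2 The Cut-and-Fix Heuristic

In problem (P) of [8], edge $e$ receives $y_e$ batches of $m$ units at cost $f_e>0$ each. It may also receive $k<m$ single units at total cost $c_{e,k}$, indicated by binary variables $z_{e,k}$ with $\sum_kz_{e,k}\le1$. The bandwidths $b_e=my_e+\sum_kkz_{e,k}$ must accommodate a single path load.

Take a feasible point of the linear relaxation, with or without added valid inequalities. Let its batch variables be $\hat y$, its bandwidths $\hat b$, and its cost $\hat v$. The *restricted formulation* adds to (P) the bounds
$$\lfloor\hat y_e-\epsilon\rfloor\le y_e\le\lceil\hat y_e+\epsilon\rceil.$$
Call the tariffs *linear* if $c_{e,k}=kf_e/m$ for all $e$ and $k$.

**Proposition 8** *Suppose that $c_{e,k}\ge kf_e/m$ for all $e,k$, and that $\epsilon\ge1+Ch^{1/4}\log^{5/4}h\cdot d_{\max}/m$.*

*(i) The restricted formulation has a solution of cost at most $\hat v+\sum_{e:\hat b_e>0}f_e$.*

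*(ii) If the tariffs are linear, the demands are integral and the fractional point is optimal, then the restricted formulation contains an optimal solution of (P).*

*Conversely, for all $m$ and all large $h$ there are an instance with linear tariffs and unit demands, and an optimal fractional point satisfying all valid inequalities, for which the conclusion of (ii) requires $\epsilon+2=\Omega(h^{1/4}/(m\log h))$.*

**Proof.** Take a minimal load $x\le\hat b$. Theorem 1 gives a single path load $X$ with $f^TX\le f^Tx$ and $|X_e-x_e|\le m(\epsilon-1)$, and with $X_e=0$ wherever $x_e=0$. Put $b=\hat b+X-x$. Then $b\ge X$ and
$$f^Tb/m\le f^T\hat b/m\le\hat v.$$
As $\hat y_e\le\hat b_e/m\le\hat y_e+1$, both $\lfloor b_e/m\rfloor$ and $\lceil b_e/m\rceil$ satisfy the added bounds. Taking $y_e=\lceil b_e/m\rceil$ and no single units proves (i).

In (ii), the optimal value of (P) is the minimum of $f^Tx'/m$ over all loads $x'$. This forces $\hat b=x$, so $b=X$ is integral. Install $\lfloor X_e/m\rfloor$ batches and supply the remainder in single units. The cost is at most $\hat v$.

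For the converse, take the instance of Theorem 2 with $f_e=mc_e$. Complete the graph, as in [8], with edges too expensive to lie on a cheapest path. Each $\xi$ gives an optimal solution with bandwidth $X^\xi$. Average these solutions so that the mean of $\xi$ is $p$. The resulting point is optimal, satisfies every valid inequality, and has $\hat b=x$. Every solution of the restricted formulation has load
$$X_e\le m(y_e+1)\le x_e+m(\epsilon+2),$$
and Theorem 2 applies to any that is optimal. ∎

The fractional point used for the converse is not a vertex of the relaxation.

## 7 Conclusion

When linear costs must be preserved, single path routing requires extra capacity $h^{1/4}d_{\max}$ in the worst case, up to logarithmic factors. Only backbone edges need more than $O(\sqrt{\log h})\,d_{\max}$. The result supports one feature of the heuristic in [8], which restricts the capacities but leaves the routes free: keeping the routes of the fractional solution can raise the exponent from $1/4$ to $1/2$. The bounds are asymptotic, and do not by themselves explain the results reported in [8] for eight or ten hubs.

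Two questions remain open. One is the correct power of $\log h$ in Theorem 1. The other is the exponent when cost is ignored, which we have only placed between $1/22$ and $1/4$.
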